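\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\sendblock}[1]{\mathtt{sendblock[}#1\mathtt{]}}
\newcommand{\recvblock}[1]{\mathtt{recvblock[}#1\mathtt{]}}
\DeclareMathOperator{\pick}{pick}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Simple Proof that Optimal Broadcast Schedules\\
  can be Computed in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  With one-ported, bidirectional communication, $n$ blocks can be
  broadcast among $p$ processors in the optimal $n-1+\ceiling{\log_2
    p}$ rounds on the circulant graph whose skips arise from $p$ by
  repeated halving. A theorem of Tr\"aff (2024) states that each
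  processor can find its schedule for this in $O(\log p)$ time, without
  communication. We give a short, self-contained proof for every $p$,
  covering both receive and send schedules. The graph and the
  correctness conditions are the same as Tr\"aff's; the algorithms are
  different.

  The schedules are defined by one greedy rule: a processor takes the
  largest block offered by its sender that fills a gap among the blocks
  it holds, and if it has no gap, it takes the sender's largest block.
  A counting argument shows that the rule never gets stuck. The first
  $\log_2\log_2 p+O(1)$ entries of a schedule are computed directly
  from this definition, and the remaining entries have an explicit
  form.
\end{abstract}

\section{Introduction}

Suppose that one of $p$ processors, the root, has $n$ indivisible
blocks which all the others need. In a round, a processor may send one
block and receive one block, not necessarily with the same partner.
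Some block cannot leave the root before the $n$th round, and the number
of its copies at most doubles per round. Hence $n-1+\ceiling{\log_2 p}$
rounds are necessary for $p\geq 2$.

Several algorithms meet this
bound~\cite{BarNoyKipnisSchieber00,Jia09,KwonChwa95,TraffRipke08}. In
the one by Tr\"aff and Ripke~\cite{TraffRipke08}, communication follows
a circulant graph that does not depend on the root, so that broadcasts
from all processors can be overlaid. Each processor is steered by a
receive and a send schedule of $\ceiling{\log_2 p}$ entries. These
schedules were first constructed in $O(p\log^2 p)$ sequential
time~\cite{TraffRipke08}, and later in $O(\log^3 p)$ time per
processor~\cite{Traff22}. The main theorem of
Tr\"aff~\cite{Traff24} is that correct receive schedules can be
computed in $O(\log p)$ time per processor, and a companion theorem
states the same for send schedules.\footnote{All numbered references
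to~\cite{Traff24}, and all comparisons with it, concern the arXiv
version of July 2024.}

In~\cite{Traff24}, a processor finds its blocks by a backtracking
search over sums of skips, during which skips are deleted. One must
then show that the search finds enough different blocks, that it
backtracks little, and that every block it asks for has been found in
time by the separate search of the sender. The send schedule needs a
further analysis of exceptional rounds.

In this paper we prove both bounds, for all $p$ and with the same
graph, baseblocks and correctness conditions, without any search. We
let a processor choose among the blocks that its sender \emph{actually
holds}. The chosen block is then available by definition, and it only
has to be shown that there is something to choose. Apart from one
boundary case, the reason is that of two different sets of equal size,
neither contains the other (Lemma~\ref{lem:invariant}). Evaluating the
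rule naively takes $O(2^k)$ steps for round $k$. We can afford this as
long as the skips are $O(\log p)$, and for larger skips the effects of
rounding are so small that the outcome can be written down. We thus
replace the algorithms of~\cite{Traff24} rather than analyze them, and
individual schedule entries can differ from those computed there.

Several ingredients are taken from earlier work. The graph, the
baseblocks, the correctness conditions and Theorem~\ref{thm:use} are
from~\cite{TraffRipke08,Traff22,Traff24}. A preference for large blocks
is also present in~\cite{Traff24}, where the choice is among the
baseblocks of a range of processors, as is the use of an extra index as
a placeholder for the baseblock. Our segments correspond to the lower
and upper parts in the send algorithm of~\cite{Traff24}. From that
algorithm, which generalizes the hypercube scheme of Johnsson and
Ho~\cite{JohnssonHo89}, we also take the plan of sending a default
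block and consulting the receiver's schedule in exceptional rounds. No
result of these papers is used without proof.

\section{Schedules for Broadcasting in Circulant Graphs}
\label{sec:schedules}

Let $p\geq 2$ (for $p=1$ the schedules are empty) and
$q=\ceiling{\log_2 p}$. Every integer $r$ names the processor $r\bmod
p$, and the root is $0$. Time is counted in ordinary operations on
words of $O(\log p)$ bits. The \emph{skips} are $s_q=p$ and
$s_k=\ceiling{s_{k+1}/2}$ for $k=q-1,\ldots,0$. They satisfy
$2^{k-1}<s_k\leq 2^k$, so they increase strictly from $s_0=1$ and
$s_1=2$, and
\begin{equation}
  \label{eq:skips}
  2s_k-1\leq s_{k+1}\leq 2s_k .
\end{equation}

Rounds are grouped into phases $m=0,1,\ldots$ of $q$ rounds each. In
round $k$ of phase $m$, $0\leq k<q$, processor $r$ sends block
$\sendblock{k}_r+mq$ to $r+s_k$ and receives block $\recvblock{k}_r+mq$
from $r-s_k$. Transfers to the root and transfers of negative blocks
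are left out. The schedules are \emph{correct} if the following
conditions from~\cite{Traff24} hold for all $0\leq r<p$ and $0\leq
k<q$.

\begin{enumerate}
\item $\recvblock{k}_r=\sendblock{k}_{r-s_k}$.
\item $\sendblock{k}_r=\recvblock{k}_{r+s_k}$.
\item\label{cond:all} If $r\neq 0$, the entries of the receive schedule
  of $r$ form the set $(\{-q,\ldots,-1\}\setminus\{b_r-q\})\cup\{b_r\}$
  for some $b_r$ with $0\leq b_r<q$, the \emph{baseblock} of $r$.
\item\label{cond:have} If $r\neq 0$, then $\sendblock{k}_r$ equals
  $b_r-q$ or $\recvblock{j}_r$ for some $j<k$. The root has
  $\sendblock{k}_0=k$.
\end{enumerate}

For completeness, we recall why these conditions suffice.

\begin{theorem}
  \label{thm:use}
  With correct schedules, any $n\geq 1$ blocks can be broadcast in
  $n-1+q$ rounds.
\end{theorem}
\begin{proof}
  Sends and receives match by the first two conditions. By
  Condition~\ref{cond:all}, block $mq+j$ with $0\leq j<q$ reaches a
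  non-root processor $r$ in phase $m$ if $j=b_r$, and in phase $m+1$
  otherwise. By Condition~\ref{cond:have}, such a processor sends only
  blocks that it has received before. Write $n-1+x=Mq$ with $0\leq x<q$
  and run phases $0,\ldots,M$. Then $r$ has blocks $0,\ldots,Mq-1$ and
  $Mq+b_r$. Let block number $i\geq x$ carry the data block
  $\min(i-x,n-1)$, and let smaller numbers carry nothing. All $n$ data
  blocks arrive. The root sends no data in the first $x$ rounds, and
  dropping these leaves $(M+1)q-x=n-1+q$ rounds.
\end{proof}

\subsection{The communication pattern}

The skips induce nested partitions of the integers into labeled
intervals, the \emph{$k$-segments}, for $k=q,\ldots,0$. The
$q$-segments are the intervals $[ip,(i+1)p)$, each with label $q$. A
$(k+1)$-segment with more than $s_k$ elements is split into two
$k$-segments. Its first $s_k$ elements form the \emph{left part}, which
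inherits the label. The others form the \emph{right part}, which gets
label $k$. A shorter $(k+1)$-segment becomes a $k$-segment as it is,
with its label.

Let $u_k(r)\geq k$ be the label of the $k$-segment containing $r$, and
put $b_r=u_0(r)$. These numbers depend only on $r\bmod p$, and $b_0=q$.
For example, for $p=17$ the skips are $1,2,3,5,9,17$, and the
$3$-segments $[0,5),[5,9),[9,14),[14,17)$ have labels $5,3,4,3$.

\begin{lemma}
  \label{lem:segments}
  Let $0\leq k\leq q$.
  \begin{enumerate}
  \item[(a)] Every $k$-segment has at least $s_k-(q-k)$ and at most
    $s_k$ elements.
  \item[(b)] A $k$-segment starts at $y$ if and only if $b_y\geq k$,
    and then its label is $b_y$.
  \item[(c)] If $b_y=k$, then $[y-s_k,y)$ is a $k$-segment. For $k<q$
    its label exceeds $k$.
  \item[(d)] If $k<q$, then $b_{s_k}=k$, and $b_r=b_{r-s_k}$ for
    $s_k<r<s_{k+1}$.
  \end{enumerate}
\end{lemma}
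\begin{proof}
  Part (a) follows by downward induction from $s_k-1\leq
  s_{k+1}-s_k\leq s_k$. In particular, the $0$-segments are single
  integers. For (b) and (c), let $e$ be largest such that an
  $e$-segment starts at $y$. This segment is a $q$-segment or a right
  part, so it has label $e$. It is preceded by a $q$-segment or a left
  part, respectively, of length $s_e$. On all lower levels, the segment
  starting at $y$ inherits the label, so $e=b_y$.

  For (d), follow the distance $i$ of an integer from the start of its
  segment. From level $j+1$ to level $j$, it drops by $s_j$ if $i\geq
  s_j$ and is unchanged otherwise. The baseblock is the highest level
  on which the distance is $0$. Now $[0,s_k)$ and $[s_k,s_{k+1})$ are
  the two parts of a $(k+1)$-segment. So $b_{s_k}=k$, and $r$ and
  $r-s_k$ have the same positive distance on level $k$, hence the same
  baseblock.
\end{proof}

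The last argument also shows that for $0<r<p$, the number $b_r$ is the
smallest index used when $r$ is written greedily as a sum of skips.
This is the baseblock of~\cite{Traff24}. Next we compare the label of a
processor with that of its sender.

\begin{lemma}
  \label{lem:cases}
  Let $0\leq k<q$ and $f=r-s_k$. One of the following holds.
  \begin{enumerate}
  \item[(A)] $u_k(r)=k$ and $u_k(f)=u_{k+1}(r)$.
  \item[(B)] $u_k(r)=u_{k+1}(r)$ and $u_k(f)<u_k(r)$.
  \item[(C)] $u_k(r)=u_{k+1}(r)=b_r=k+1$ and $k\geq 1$. Moreover, $f$
    is the last element of a $k$-segment of length $s_k$, and $[f+1,r)$
    is a $k$-segment with label $k$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let the $k$-segment of $r$ start at $y$ and have label $e=b_y$. If
  $e=k$, it is a right part and $f$ lies in the matching left part,
  which gives (A). Otherwise $u_{k+1}(r)=e>k$. As $r-y<s_k$, the
  integer $f$ lies in the $e$-segment $S=[y-s_e,y)$, at distance
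  \[
  (s_e-s_k)+(r-y)\;\geq\; s_{k+1}-s_k\;\geq\; s_k-1
  \]
  from its start. If this distance is at least $s_k$, the $k$-segment
  of $f$ starts in $S$ but not at the start of $S$. Its label is then
  less than $e$ by Lemma~\ref{lem:segments}(b), which gives (B). If
  not, equality holds throughout, so $r=y$, $e=k+1$ and
  $s_{k+1}=2s_k-1$. Then $k\geq 1$ because $s_1=2$, and the right part
  of $S$ starts at $r-s_{k+1}+s_k=f+1$. This is (C).
\end{proof}

\subsection{The receive schedule}

We describe what processor $r$ holds before round $k$ of a phase by a
set $H_k(r)\subseteq\{0,\ldots,q\}$. An index $j<q$ stands for the
schedule entry $j-q$, a block that left the root in the previous phase.
The index $q$ stands for the baseblock of the current phase.

A \emph{gap} of a set $X$ is an integer $j\notin X$ with $0\leq j<\max
X$. Define
\[
\pick(X,Y)=
\begin{cases}
  \max Y & \text{if $X$ has no gap,}\\
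  \text{the largest gap of $X$ that lies in $Y$} & \text{otherwise.}
\end{cases}
\]
The whole construction is the following rule, for $0\leq k<q$:
\begin{equation}
  \label{eq:rule}
  H_0(r)=\{b_r\},\qquad
  c_k(r)=\pick\bigl(H_k(r),H_k(r-s_k)\bigr),\qquad
  H_{k+1}(r)=H_k(r)\cup\{c_k(r)\}.
\end{equation}
Table~\ref{tab:p17} gives an example. The rule would get stuck if a
processor had gaps and its sender could fill none of them. The next
lemma shows that this does not happen.

\begin{table}
  \caption{Baseblocks and picks for $p=17$, $q=5$. After the
    translation~\eqref{eq:schedules}, columns $0$, $1$ and $10$ differ
    from the receive schedules in~\cite[Table~1]{Traff24}.}
  \label{tab:p17}
  \begin{center}
    \begin{tabular}{c*{17}{r}}
      \toprule
      $r$      &0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\
      $b_r$    &5&0&1&2&0&3&0&1&2&4&0&1&2&0&3&0&1\\
      \midrule
      $c_0(r)$ &1&5&0&1&2&0&3&0&1&2&4&0&1&2&0&3&0\\
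      $c_1(r)$ &3&1&5&0&1&2&2&3&0&1&2&4&0&1&2&2&3\\
      $c_2(r)$ &2&3&3&5&5&1&1&2&3&3&3&2&4&4&1&1&2\\
      $c_3(r)$ &4&4&2&3&3&5&5&5&5&0&1&3&3&3&4&4&4\\
      $c_4(r)$ &0&2&4&4&4&4&4&4&4&5&5&5&5&5&5&5&5\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\begin{lemma}
  \label{lem:invariant}
  For all $r$ and $0\leq k\leq q$, the set $H_k(r)$ is well defined,
  has $k+1$ elements, and has maximum $u_k(r)$.
\end{lemma}
\begin{proof}
  This is clear for $k=0$. Assume it for all processors and all levels
  up to some $k<q$, and let $f=r-s_k$. We go through the cases of
  Lemma~\ref{lem:cases}.

  In case (A), $H_k(r)=\{0,\ldots,k\}$ has no gap, so
  $c_k(r)=u_k(f)=u_{k+1}(r)>k$ is added and is the new maximum. In the
  other two cases, $H_k(r)$ already has the maximum $u_{k+1}(r)$, and
  it suffices to find a gap of $H_k(r)$ in $H_k(f)$.

  In case (B), the two sets have equal size and $H_k(f)$ has the
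  smaller maximum. So $H_k(f)$ has an element outside $H_k(r)$, and
  this element is a gap.

  In case (C), we look back one round. Since $f$ ends a $k$-segment of
  length $s_k>s_{k-1}$, we have $u_{k-1}(f)=k-1$, and thus
  \[
  H_k(f)\supseteq H_{k-1}(f)=\{0,\ldots,k-1\}.
  \]
  The previous sender $f'=r-s_{k-1}$ lies in the $k$-segment $[f+1,r)$,
  at distance $s_k-1-s_{k-1}<s_{k-1}$ from its start. Hence $\max
  H_{k-1}(f')=u_{k-1}(f')=k$, while $\max H_{k-1}(r)=b_r=k+1$. So
  either $k\in H_{k-1}(r)$, or $k$ is the largest gap of $H_{k-1}(r)$
  and is picked in round $k-1$. Therefore $H_k(r)$ contains both $k$
  and $k+1$. Having only $k+1$ elements, it lacks one of
  $0,\ldots,k-1$.
\end{proof}

We now define the schedules by
\begin{equation}
  \label{eq:schedules}
  \recvblock{k}_r=
  \begin{cases}
    b_r & \text{if $c_k(r)=q$,}\\
    c_k(r)-q & \text{otherwise,}
  \end{cases}
  \qquad
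  \sendblock{k}_r=\recvblock{k}_{r+s_k}.
\end{equation}

\begin{lemma}
  \label{lem:correct}
  The schedules~\eqref{eq:schedules} are correct. If $0<r<p$ and
  $c_k(r+s_k)=q$, then $\sendblock{k}_r=b_r$.
\end{lemma}
\begin{proof}
  The first two conditions hold by definition. By
  Lemma~\ref{lem:invariant}, the sequence
  $b_r,c_0(r),\ldots,c_{q-1}(r)$ is a permutation of $0,\ldots,q$. As
  $b_r<q$ for $0<r<p$, Condition~\ref{cond:all} follows.

  For $0\leq t<p$ we have $q\in H_k(t)$ exactly when $u_k(t)=q$, that
  is, when $t<s_k$. Thus $c_k(t)=q$ exactly when $s_k\leq t<s_{k+1}$.
  By Lemma~\ref{lem:segments}(d), the block $b_t$ sent to such a $t$ is
  $k$ if the sender $t-s_k$ is the root, and is the sender's baseblock
  otherwise. This proves the second claim, and
  Condition~\ref{cond:have} for the root.

  Finally let $0<r<p$. The index $c=c_k(r+s_k)$ is picked from
  $H_k(r)$. If $c=b_r$, then $\sendblock{k}_r=b_r-q$. Otherwise
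  $c=c_j(r)$ for some $j<k$. Then $\sendblock{k}_r$ and
  $\recvblock{j}_r$ both equal $c-q$ if $c<q$, and both equal $b_r$ if
  $c=q$.
\end{proof}

It remains to evaluate the rule quickly. Call round $k$, $0\leq k<q$,
\emph{early} if $s_k\leq 2q$ and \emph{late} otherwise. Let $K$ be the
number of early rounds. Then $1\leq K\leq q$, and $2^{K-2}<s_{K-1}\leq
2q$ gives
\begin{equation}
  \label{eq:K}
  2^K<8q .
\end{equation}

\begin{lemma}
  \label{lem:local}
  Unfolding~\eqref{eq:rule} for $H_k(r)$ involves only baseblocks $b_x$
  with $r-s_k-k<x\leq r$, and every element of $H_k(r)$ is one of
  these. If $k<q$ and $s_k>q$, then
  $H_k(r)\subseteq\{0,\ldots,k\}\cup\{u_k(r)\}$.
\end{lemma}
\begin{proof}
  The first claim follows by induction, since $s_k+(s_k+k)\leq
  s_{k+1}+(k+1)$. By Lemma~\ref{lem:segments}, two integers with
  baseblocks greater than $k$ both start $(k+1)$-segments. For $s_k>q$,
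  their distance is therefore at least
  \[
  s_{k+1}-(q-k-1)\geq 2s_k-q+k>s_k+k .
  \]
  So $H_k(r)$ has at most one element greater than $k$, and such an
  element is its maximum.
\end{proof}

\begin{lemma}
  \label{lem:late}
  Let round $k$ be late and $a=u_k(r-s_k)$. If $u_k(r)=k$ or
  $k<a<u_k(r)$, then $c_k(r)=a$. Otherwise $c_k(r)$ is the smallest
  non-negative integer not in $H_k(r)$.
\end{lemma}
\begin{proof}
  We have $a=\max H_k(r-s_k)$, which is picked if $u_k(r)=k$. Let
  $u_k(r)>k$. By Lemmas~\ref{lem:invariant} and~\ref{lem:local},
  $H_k(r)$ consists of $u_k(r)$ and all of $0,\ldots,k$ except one
  index $g$. If $k<a<u_k(r)$, then $a$ is a gap and is picked. If not,
  $g$ is the only gap that can lie in
  $H_k(r-s_k)\subseteq\{0,\ldots,k\}\cup\{a\}$.
\end{proof}

\begin{lemma}
  \label{lem:data}
  Given $p$ and $r$, one can tabulate in $O(q)$ time the labels
  $u_k(r)$ and $u_k(r-s_k)$ for all late rounds $k$, and the baseblocks
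  $b_x$ for all $x$ with $|x-r|\leq s_K+K$.
\end{lemma}
\begin{proof}
  Compute the skips and $K$. For $k=q,\ldots,K$, keep the endpoints and
  labels of five $k$-segments: that of $r$ and the two next to it on
  each side. The five segments of the next level are among the at most
  ten obtained by splitting these, so each level takes constant time.
  Any two $k$-segments together have at least $s_k+k$ elements. Indeed,
  $2p\geq p+q$ for $k=q$, and $2(s_k-q+k)>s_k+k$ for late $k$. The five
  segments therefore cover all $x$ with $|x-r|\leq s_k+k$, and the
  labels can be read off. To get the baseblocks, split the five
  $K$-segments all the way down to level $0$. This produces fewer than
  $5\cdot 2^{K+1}$ segments in total, which is $O(q)$ by~\eqref{eq:K}.
\end{proof}

Algorithm~\ref{alg:picks} uses the definition in the early rounds and
Lemma~\ref{lem:late} in the late rounds. This gives the main theorem.

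\begin{algorithm}
  \caption{The picks $c[k]=c_k(r)$ of processor $r$. The receive
    schedule follows by~\eqref{eq:schedules}.}
  \label{alg:picks}
  \begin{algorithmic}
    \Function{held}{$x,k$} \Comment Returns $H_k(x)$ as a sorted list
    \If{$k=0$} \Return $\{b_x\}$
    \EndIf
    \State $X\gets\textsc{held}(x,k-1)$;\quad
    $Y\gets\textsc{held}(x-s_{k-1},k-1)$
    \State \Return $X\cup\{\pick(X,Y)\}$
    \EndFunction
    \Statex
    \Function{picks}{$r$}
    \State Compute the tables of Lemma~\ref{lem:data} for $r$
    \For{$k=0,\ldots,K-1$} \Comment Early rounds
    \State $c[k]\gets\pick(\textsc{held}(r,k),\textsc{held}(r-s_k,k))$
    \EndFor
    \State Mark $b_r,c[0],\ldots,c[K-1]$ in an array indexed by
    $0,\ldots,q$;\quad $g\gets 0$
    \For{$k=K,\ldots,q-1$} \Comment Late rounds; the marked set is $H_k(r)$
    \While{$g$ is marked} $g\gets g+1$
    \EndWhile
    \State $a\gets u_k(r-s_k)$
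    \If{$u_k(r)=k$ or $k<a<u_k(r)$} $c[k]\gets a$
    \Else\ $c[k]\gets g$
    \EndIf
    \State Mark $c[k]$
    \EndFor
    \State \Return $c$
    \EndFunction
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:recv}
  For every $p\geq 2$, the schedules~\eqref{eq:schedules} for the
  circulant graph with skips $s_0,\ldots,s_{q-1}$ satisfy the four
  correctness conditions. Each processor $r$ can compute its receive
  schedule from $p$ and $r$ alone in $O(\log p)$ time and space.
\end{theorem}
\begin{proof}
  The conditions hold by Lemma~\ref{lem:correct}.
  Algorithm~\ref{alg:picks} returns the picks by~\eqref{eq:rule} and
  Lemma~\ref{lem:late}, and by Lemma~\ref{lem:local} it reads only
  tabulated baseblocks. One merge of two sorted lists evaluates
  $\pick$. The time for $\textsc{held}(x,k)$ thus satisfies
  $T(k)=2T(k-1)+O(k)$, so $T(k)=O(2^k)$. All early rounds together take
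  $O(2^K)=O(q)$ steps. The late rounds take $O(q)$ steps as well, since
  $g$ only increases and never exceeds $q$.
\end{proof}

\subsection{The send schedule}

A sender $f$ needs the picks $c_k(f+s_k)$, which belong to $q$
different processors. In all late rounds but at most two, it simply
sends its largest index.

\begin{lemma}
  \label{lem:send}
  If round $k$ is late and $k\notin\{b_f,b_{f+1}\}$, then
  $c_k(f+s_k)=u_k(f)$.
\end{lemma}
\begin{proof}
  Let $r=f+s_k$ and apply Lemma~\ref{lem:cases}. Case (C) is excluded,
  as it implies $b_{f+1}=k$. Lemma~\ref{lem:late} settles case (A), and
  also case (B) when $u_k(f)>k$. There remains $u_k(f)=k<u_k(r)$. Here
  $k=\max H_k(f)$ is picked unless $k\in H_k(r)$.

  Suppose that $k\in H_k(r)$. Then $k\in H_{k-1}(x)$ for $x=r$ or
  $x=r-s_{k-1}$. Since $s_{k-1}\geq s_k/2>q$, Lemma~\ref{lem:local}
  gives $u_{k-1}(x)=k$. The start $y$ of the $(k-1)$-segment of $x$
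  thus has $b_y=k$, and by~\eqref{eq:skips},
  \[
  r\geq y\geq r-2s_{k-1}+1\geq f .
  \]
  As $b_f\neq k$, we get $y>f$, and so $f\in[y-s_k,y)$.
  Lemma~\ref{lem:segments}(c) now yields $u_k(f)>k$, a contradiction.
\end{proof}

\begin{theorem}
  \label{thm:send}
  For every $p\geq 2$, each processor $r$ can compute its send
  schedule~\eqref{eq:schedules} from $p$ and $r$ alone in $O(\log p)$
  time and space.
\end{theorem}
\begin{proof}
  The root has $\sendblock{k}_0=k$. For $0<r<p$ it suffices to find
  $c=c_k(r+s_k)$ for each $k$: by Lemma~\ref{lem:correct} the entry is
  $b_r$ if $c=q$, and otherwise it is $c-q$. Compute the tables of
  Lemma~\ref{lem:data} for $r$. In each early round, evaluate
  \[
  c=\pick\bigl(\textsc{held}(r+s_k,k),\textsc{held}(r,k)\bigr).
  \]
  This reads only tabulated baseblocks and takes $O(2^K)=O(q)$ steps in
  total. For the at most two late rounds $k\in\{b_r,b_{r+1}\}$, take
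  $c$ from a separate call $\textsc{picks}((r+s_k)\bmod p)$, in $O(q)$
  steps each. In all other rounds, $c=u_k(r)$ by Lemma~\ref{lem:send}.
\end{proof}

\begin{remark}
  Treating the early rounds separately also avoids a difficulty
  in~\cite{Traff24}. The proof of Theorem~3 there asserts that its
  Algorithm~6 computes a full receive schedule at most four times. For
  $r=p-1$, the variables of that algorithm always satisfy $r'=e-1$. It
  therefore computes a receive schedule for every $k\geq 2$ such that
  the greedy sum for $r$ uses $s_{k-1}$ but not $s_k$, $k<q$. For
  $p=2^{688}+1$ this sum is
  \[
  p-1=(s_{688}+s_{687}+\cdots+s_{11})+s_9+s_7+s_5+s_3+s_1 ,
  \]
  which gives five such rounds, $k=2,4,6,8,10$, all of them early. This
  is of no concern for realistic $p$, but it matters for a proof of the
  asymptotic bound.
\end{remark}

\section{Summary}

The gap-filling rule~\eqref{eq:rule} yields round-optimal broadcast
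schedules on the circulant graph with repeatedly halved skips, for any
number of processors. Its correctness rests on one invariant: before
round $k$, a processor holds $k+1$ indices, the largest of which is the
label of its $k$-segment. Direct evaluation for small skips and two
explicit formulas for large skips give the receive and send schedules
in $O(\log p)$ time per processor. Tr\"aff~\cite{Traff24} explains how
correct schedules are also used for all-broadcast and for reductions.
Our concern has been the proof, and we make no claim about how the
constant factors compare with those of existing implementations.

\end{document}
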